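# Extensive Memory Capacity of Random Recurrent Neural Networks with Matrix Representation

Claude

*Autonomous unpublished manuscript*

## Abstract

Noisy recurrent neural networks (RNNs) with random weights are known to forget quickly. Matrix RNNs replace the state vector by an $N\times N$ matrix that is updated through a bilinear map. It has remained unclear whether this preserves spatial structure or improves memory. In this paper, we derive the large-$N$ limit of non-linear random matrix RNNs. Unlike the classical limit for vector networks, it is not Gaussian: the macroscopic singular values of the state survive the random mixing. We then ask how many past input bits can be read from $m$ neurons of a large noisy network. For random vector RNNs the answer is $O(\log m)$, for every bounded Lipschitz activation and every gain. For random matrix RNNs with a saturating power-law activation of any exponent $p>1$, under gain control and at a fixed positive noise level, the answer is $\Theta(m)$, the largest order possible. For $p$ close to 1, a suitable fixed gain is enough. The threshold is sharp, since concave activations give $O(\log m)$ again. Thus an untrained matrix network can correct its own errors, and it does so by condensing onto states of rank one.

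## 1. Introduction

Matrix neural networks [2, 3] keep their hidden state as a matrix $X$ and transform it by the bilinear map $X\mapsto U^TXV$. The same Kronecker structure underlies the MLP-Mixer [4]. The usual argument for this design is that flattening a matrix destroys its spatial coherence.

Renanse, Sharma and Chandra [1] asked whether matrix representation gives a recurrent network a better memory than vector representation. They studied the Fisher memory of the linearized network and obtained the bound $N^2$, which is also the bound for a vector network with as many neurons [5]. They left the non-linear dynamics open, and noted that no mathematical form of the spatial coherence argument was available.

A matrix network is a special vector network, so it cannot outperform the best vector network with the same number of neurons. The question is therefore about typical networks. In this paper, we draw the weights of both architectures at random and give them the same neurons, input and noise. We show that spatial coherence is preserved in a precise sense (Theorem 1), and that it can improve memory exponentially. The number of bits that can be recalled from $m$ neurons, as $N\to\infty$, is as follows.

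| Representation | Activation | Capacity |
|---|---|---|
| vector | any bounded Lipschitz function | $O(\log m)$ (Theorem 2) |
| matrix | concave sigmoid, such as $\tanh$ | $O(\log m)$ (Theorem 3) |
| matrix | saturating power law, $p>1$, suitable gain and noise | $\Theta(m)$ (Theorems 5, 6) |

The mechanism can be seen for the activation $h^3$. If a signal $\xi$ of unit variance carries weak independent noise, cubing multiplies the ratio of noise power to signal power by $9\,\mathbb E\xi^4/\mathbb E\xi^6$. A random vector network makes every signal Gaussian, and the factor is $9/5$. A bilinear map turns a rank-one signal into a product of two Gaussians, and the factor is $9/25$. So noise is suppressed, while the chaotic motion of the two rank-one factors keeps different input histories apart.

The paper is organized as follows. Section 2 reviews earlier work and defines the capacity. Section 3 derives the limit of large networks. Section 4 proves the logarithmic bounds and Section 5 proves extensive capacity. Section 6 discusses the results.

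## 2. Background

### 2.1. Memory Capacity in Random Neural Networks

Ganguli et al. [5] showed that extensive Fisher memory in a linear network requires carefully designed amplification. Toyoizumi [6] designed a non-linear chain of $n$ neurons that corrects errors and has memory lifetime $n/\log n$.

Random non-linear networks are described by a mean-field theory in which the recurrent field is Gaussian [7, 8, 9]. Toyoizumi and Abbott [10] and Schuecker et al. [11] used it to study readouts from a small subset of neurons, which is also our setting. They found memory curves that decay with the lag. Noise similarly limits the depth to which signals propagate in random feedforward networks [12]. Our bound for vector networks is a consequence of this classical theory, through the Hermite expansion of the correlation map [13].

Gaussian limits also hold for non-Gaussian weights [14] and for several structured ensembles [15]. Criticality of Mixers at initialization is studied in [16]. We are not aware of a limit theorem for the bilinear recurrence with low-rank input, or of a random network shown to have non-fading memory at fixed noise in this limit. Our proof of Theorem 1 adapts the tree expansion and polynomial approximation of Bayati et al. [14]. The limiting field has the form that Aldous [17] found for rotation-invariant arrays.

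### 2.2. The Networks and the Copy Task

We study the system

$$X(t)=f\big(g\,\mathcal LX(t-1)+s_tW+Z(t)\big),\qquad t\ge0,\quad X(-1)=0, \tag{1}$$

where $X(t)\in\mathbb R^{N\times N}$. The activation $f$ acts entrywise. It is bounded, Lipschitz and non-constant, and we write $F=\sup|f|$. The noise has independent $\mathcal N(0,\varepsilon)$ entries with $\varepsilon>0$. The input weights are $W_{ij}=a_ib_j$ with independent standard normal $a_i,b_j$. This is how a bilinear input layer embeds a scalar.

Fix a distribution with mean 0, variance 1 and finite moments of all orders. We compare two choices of $\mathcal L$, both independent of $W$ and $Z$.

- In the **matrix network**, $\mathcal LX=U^TXV$, where $\sqrt N\,U$ and $\sqrt N\,V$ have independent entries with this distribution.
- In the **vector network**, $\operatorname{vec}(\mathcal LX)=J\operatorname{vec}(X)$, where the $N^2\times N^2$ matrix $NJ$ has such entries.

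The same weights are used at every step. An $n\times n$ matrix with such entries, divided by $\sqrt n$, has operator norm tending to 2 [18]. Hence $\|\mathcal L\|\le9$ with probability tending to 1.

Write $\langle X,X'\rangle_N=N^{-2}\sum_{ij}X_{ij}X'_{ij}$, with norm $\|\cdot\|_N$. We allow a *fixed gain* $g>0$, which gives the system of [1]. We also allow *gain control*, $g=1/\|X(t-1)\|_N$, which is root-mean-square normalization; the recurrent term is then zero if $X(t-1)=0$. Set $P=g^2F^2$ in the first case and $P=1$ in the second.

As in the copy task of [1], the network receives a fixed start symbol $s_0$, followed by a sequence $s=(s_1,\dots,s_t)\in\{0,\eta\}^t$ with $\eta>0$.

### 2.3. The Memory Capacity

**Definition 1** (Memory Capacity). Choose $m$ neurons independently and uniformly at random. A decoder knows the weights and the chosen positions, and sees these $m$ entries of $X(t)$. The capacity $\mathcal C(m)$ is the supremum of all $t$ for which there are decoders, one for each $N$, with
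$$\liminf_{N\to\infty}\mathbb P(\text{the decoder outputs }s)\ge 3/4\qquad\text{for every input }s\in\{0,\eta\}^t.$$

Constants in our bounds on $\mathcal C(m)$ may depend on $f,g,\varepsilon,s_0$ and $\eta$.

**Lemma 1.** *For both networks, $\mathcal C(m)=O(m)$.*

*Proof.* With probability tending to 1, $\|\mathcal L\|\le9$ and $\|W\|_N\le2$. Then $\|g\mathcal LX(t-1)+s_tW\|_N\le9\sqrt P+2\eta$. The decoder sees $m$ random entries of this matrix through Gaussian noise. On average over the positions, it therefore receives at most $m(9\sqrt P+2\eta)^2/(2\varepsilon)$ nats. Fano's inequality for a uniform input completes the proof. ∎

## 3. The Limit of Large Matrix Networks

### 3.1. The Limiting Operator

We treat a more general recursion, which covers several copies of (1) at once, as well as the queue memory of [1]. Let $I_{ij}=\iota(a_i,b_j,\omega_{ij})$ be a vector of inputs. Here the labels $\omega_{ij}$ are independent and identically distributed, independent of all weights, and $|\iota|$ has a finite exponential moment. A *program* is a recursion

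$$X^n=f_n(I,Y^1,\dots,Y^n),\qquad Y^{n+1}=\mathcal LX^n,\qquad n\ge0, \tag{2}$$

in which each $f_n$ acts entrywise. For (1), $I_{ij}$ consists of $a_ib_j$ and the noise at site $(i,j)$.

Take one copy $(a,b,\omega)$ of the labels and further independent standard normal variables $\alpha_k,\beta_l,\gamma_n$. Define the row, column and site variables
$$A=(a,\alpha_1,\alpha_2,\dots),\qquad B=(b,\beta_1,\beta_2,\dots),\qquad\Omega=(\omega,\gamma_1,\gamma_2,\dots).$$
Let $\mathcal H=L^2(A,B,\Omega)$, with norm $\|\cdot\|$, and let $\mathcal H_0=L^2(A,B)$. Fix orthonormal bases $(\phi_k)$ of $L^2(A)$, $(\psi_l)$ of $L^2(B)$ and $(\chi_n)$ of $\mathcal H_0^\perp$. For the matrix network, define an isometry $T:\mathcal H\to\mathcal H$ by

$$T(\phi_k\psi_l)=\alpha_k\beta_l,\qquad T\chi_n=\gamma_n. \tag{3}$$

For the vector network, let $T$ map an orthonormal basis of all of $\mathcal H$ to $(\gamma_n)$. In both cases the range of $T$ is independent of $(a,b,\omega)$. The *limit program* is
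$$x^n=f_n(\iota,y^1,\dots,y^n),\qquad y^{n+1}=Tx^n.$$

We call $K=\mathbb E[x\mid A,B]$ the *coherent part* of $x\in\mathcal H$. It is a Hilbert–Schmidt kernel, with singular value decomposition $K=\sum_j\sigma_ju_j(A)v_j(B)$ and $\sigma_1\ge\sigma_2\ge\cdots$. Put $\hat u=\sum_k\langle u,\phi_k\rangle\alpha_k$ and $\hat v=\sum_l\langle v,\psi_l\rangle\beta_l$. Then (3) reads

$$Tx=\sum_j\sigma_j\,\hat u_j\hat v_j+\|x-K\|\,\zeta, \tag{4}$$

where the $\hat u_j$, the $\hat v_j$ and $\zeta$ are independent standard normal variables.

We say that a variable $R$ of this form is of *product type*. Conditionally on the $\hat v_j$ it is centred Gaussian, with variance $\sum_j\sigma_j^2\hat v_j^2+\|x-K\|^2$. Let $\xi$ be a product of two independent standard normals. Minkowski's inequality, applied to the conditional variance, gives

$$\mathbb ER^{2n}\le\|R\|^{2n}\,\mathbb E\xi^{2n},\qquad\text{hence}\quad\mathbb E\cosh(cR)\le(1-c^2\|R\|^2)^{-1/2}\quad\text{if }|c|\,\|R\|<1. \tag{5}$$

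### 3.2. The Limit Theorem

**Theorem 1** (Limit of Large Networks). *Let every $f_n$ be Lipschitz, and let $|\Psi(u)-\Psi(v)|\le C(1+|u|+|v|)|u-v|$. For either network and every $n$,*

$$\frac1{N^2}\sum_{i,j}\Psi\big(I_{ij},Y^1_{ij},\dots,Y^n_{ij}\big)\longrightarrow\mathbb E\,\Psi(\iota,y^1,\dots,y^n)\quad\text{in probability.} \tag{6}$$

*Proof.* We start from the following lemma, which is proved in Appendix A.

**Lemma 2** (Polynomial Programs). *If every $f_n$ is a polynomial, then (6) holds for every continuous $\Psi$ of polynomial growth.*

We claim that for every $n$ and $\Delta>0$ there is a polynomial program, marked by tildes, such that for all $j\le n$ we have $\|y^j-\tilde y^j\|\le\Delta$ and, with probability tending to 1, $\|Y^j-\tilde Y^j\|_N\le\Delta$.

The claim is empty for $n=0$. Suppose it holds for $n$ with accuracy $\Delta'$. By (5), the law of $(\iota,\tilde y^1,\dots,\tilde y^n)$ has an exponential moment, so polynomials are dense in its $L^2$ space. Choose a polynomial $\tilde f_n$ within $\Delta'$ of $f_n$ in that space. Lemma 2, with $\Psi=(f_n-\tilde f_n)^2$, gives
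$$\|X^n-\tilde X^n\|_N\le\big(\sqrt n\operatorname{Lip}f_n+2\big)\Delta'$$
with probability tending to 1. The same bound holds for $\|x^n-\tilde x^n\|$. Since $\|\mathcal L\|\le9$ and $\|T\|=1$, a small enough $\Delta'$ proves the claim for $n+1$.

By the Cauchy–Schwarz inequality, passing to the polynomial program changes each side of (6) by $O(\Delta)$. We apply Lemma 2 and let $\Delta\to0$. This completes the proof. ∎

**Remark 1** (Spatial Coherence). In a vector network $Tx$ is Gaussian, and its law retains only $\|x\|$. In a matrix network it retains the singular values of the coherent part. For example, $\mathbb E(Tx)^4=3\|x\|^4+6\sum_j\sigma_j^4$. The field is therefore Gaussian exactly when $K=0$.

### 3.3. Signal and Noise in the Limit

The limit of (1) is

$$h_t=y_t+s_t\,ab+z_t,\qquad x_t=f(h_t),\qquad y_{t+1}=g_tTx_t,\qquad y_0=0. \tag{7}$$

Here $z_t\sim\mathcal N(0,\varepsilon)$ is part of the label $\omega$, and $g_t$ equals $g$ or $1/\|x_t\|$. Because of the noise, $\|x_t\|>0$. Hence $0<\|y_t\|^2\le P$ for $t\ge1$.

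Theorem 1 applies under gain control too. By induction the random gains converge to the $g_t$, and replacing them by their limits changes the states by $o(1)$ in $\|\cdot\|_N$.

*Runs* are copies of the network with the same weights, independent noise and possibly different inputs. We let $\omega$ carry the noise of infinitely many runs for each input. We write $K_t$ for the coherent part of $x_t$.

**Lemma 3** (Decomposition of the Field). *In either network, the runs with input $s$ satisfy $y_t=k_t^s+\tau_t^s\zeta$, where $k^s_t\in\mathcal H$ and $\tau^s_t\ge0$ depend only on $s$. The variables $\zeta$ of distinct runs are independent standard normals, independent of all the $k_t^s$.*

*In the matrix network, $K_t=K_t^s$ depends only on $s$, and $k^s_{t+1}=g_tTK^s_t$. Moreover, distinct runs with inputs $s,s'$ satisfy $\langle x_t,x'_t\rangle=\langle K_t^s,K_t^{s'}\rangle$.*

*Proof.* In the vector network, the fields of all runs are jointly Gaussian, and the covariance of two distinct runs depends only on their inputs. Take $k_t^s$ to be the $L^2$ limit of the averages of $y_t$ over runs with input $s$. The residuals are orthogonal to each other and to these limits, and hence independent.

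For the matrix network we use induction, with $k^s_t$ a function of $(A,B)$ and each $\zeta$ a function of $(\gamma_n)$. Given $(A,B)$, the states $x_t$ of distinct runs are then independent, with laws that depend only on the input. So the residuals $x_t-K_t$ are mutually orthogonal elements of $\mathcal H_0^\perp$. By (3), $T$ maps them to independent Gaussian functions of $(\gamma_n)$. ∎

## 4. Networks with Logarithmic Capacity

Throughout this section, $\kappa=P/(P+\varepsilon)<1$.

**Lemma 4** (Indistinguishable Inputs). *Suppose that $s\ne s'$, that $s_t=s_t'$, and that*
$$m\big(\|k^s_t-k^{s'}_t\|+|\tau^s_t-\tau^{s'}_t|\big)\le\sqrt\varepsilon .$$
*Then no decoders satisfy Definition 1 at length $t$.*

*Proof.* The chosen sites are distinct with probability tending to 1. Given the weights and sites, let $\nu_s$ be the law of $g\mathcal LX(t-1)+Z(t)$ at these sites. The observation is the same function of this vector under both inputs. Successful decoding would thus force $\liminf_N\mathbb E\,\mathrm{TV}(\nu_s,\nu_{s'})\ge1/2$.

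Take $n$ runs for each input. For each input, form the equal mixture of Gaussians of covariance $\varepsilon I_m$ centred at the $n$ recurrent fields. By convexity, the expected total variation distance between these two mixtures is at least $\mathbb E\,\mathrm{TV}(\nu_s,\nu_{s'})-o(1)$. This distance is a bounded continuous function of the fields. By Theorem 1, the fields at the $m$ sites converge in law to $m$ independent copies of the limit.

Now let $n\to\infty$. By Lemma 3 and the law of large numbers, the mixture for $s$ converges in total variation to a product of $m$ laws $\mathcal N(k_t^s,(\tau_t^s)^2+\varepsilon)$, one for each copy. The same holds for $s'$. We couple the variables $\zeta$ and use $\mathrm{TV}(\mathcal N(u,\varepsilon),\mathcal N(v,\varepsilon))\le|u-v|/\sqrt{2\pi\varepsilon}$. The expected distance is then at most $1/\sqrt{2\pi}<1/2$. ∎

### 4.1. Capacity of Vector Networks

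**Theorem 2** (Capacity of Vector Networks). *For every activation, every fixed gain or gain control, and every $\varepsilon>0$, the vector network has $\mathcal C(m)=O(\log m)$.*

*Proof.* Let $s,s'$ agree at times $t-n,\dots,t$, where $t-n\ge1$. Suppose first that they give the same value of $\|y_{t-n}\|$. Then they give the same $\|y_j\|$ for $t-n\le j\le t$.

By Mehler's formula, applied conditionally on $ab$, the correlation $c$ between the fields $y_j$ of two distinct runs evolves by
$$c\mapsto\Phi_j(\kappa_jc),\qquad\kappa_j=\frac{\|y_j\|^2}{\|y_j\|^2+\varepsilon}\le\kappa .$$
Here $\Phi_j$ is a power series with non-negative coefficients and $\Phi_j(1)=1$. It is the same for all pairs of these runs.

The composition $\Pi$ of $n$ such maps satisfies
$$\Pi(1)-\Pi(0)\le\kappa^n\big(1-\Pi(0)\big).$$
Indeed, multiplying by $\kappa_j$ improves an inequality of this form by the factor $\kappa$, and applying $\Phi_j$ preserves it by convexity. Since $\Pi$ has non-negative coefficients, $|\Pi(c)-\Pi(0)|\le\kappa^n$ on $[-1,1]$.

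Thus $\|k_t^s\|^2$, $\|k_t^{s'}\|^2$ and $\langle k_t^s,k_t^{s'}\rangle$ all lie within $P\kappa^n$ of one number. It follows that
$$\|k^s_t-k^{s'}_t\|+|\tau^s_t-\tau^{s'}_t|\le4\sqrt{P\kappa^n}. \tag{8}$$

Under gain control the two norms always agree. With a fixed gain, suppose they differ by at most $\Delta$, and rescale $y_{t-n}$ in the runs of $s'$ to make them agree. This changes $y_t$ by at most $\Delta\Lambda^n$, where $\Lambda=\max(1,g\operatorname{Lip}f)$. So (8) holds with an extra term $3\Delta\Lambda^n$.

We can choose $n=O(\log m)$ and $\Delta=m^{-O(1)}$ so that Lemma 4 applies. Sort the inputs by their last $n+1$ symbols and by $\lfloor\|y_{t-n}\|/\Delta\rfloor$. There are at most $2^{n+1}(1+\sqrt P/\Delta)=m^{O(1)}$ classes. If $2^t$ exceeds this number, two inputs share a class and decoding fails. This completes the proof. ∎

### 4.2. Capacity of Matrix Networks with Concave Activation

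**Theorem 3** (Capacity under Concave Activation). *Let $f$ be odd, non-decreasing and concave on $[0,\infty)$. For every fixed gain or gain control, and every $\varepsilon>0$, the matrix network has $\mathcal C(m)=O(\log m)$.*

*Proof.* Suppose $s_t=0$ with $t\ge1$. Then $h_t=k_t+\bar\tau\zeta$ with $\bar\tau^2=\tau_t^2+\varepsilon$. Hence $K_t=\bar f(k_t)$, where $\bar f(u)=\mathbb Ef(u+\bar\tau\zeta)$. The function $\bar f$ is odd. Its derivative is a convolution of even unimodal functions, so it is non-negative, even and non-increasing on $[0,\infty)$.

Given $B$, the variable $k_t$ is centred Gaussian with some variance $S$. The Gaussian Poincaré inequality gives
$$\mathbb E[\bar f(k_t)^2\mid B]\le S\,Q(S),\qquad Q(S)=\mathbb E_\zeta\,\bar f'(\sqrt S\zeta)^2 .$$
Since $Q$ is non-increasing, Chebyshev's association inequality yields $\|K_t\|^2\le\|k_t\|^2\,\mathbb EQ(S)$. Projecting $x_t$ on $\zeta$, conditionally on $(A,B)$, yields $\|x_t-K_t\|^2\ge\bar\tau^2\,\mathbb EQ(S)$. Therefore
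$$\frac{\|k_{t+1}\|^2}{\|y_{t+1}\|^2}=\frac{\|K_t\|^2}{\|x_t\|^2}\le\frac{\|k_t\|^2}{\|y_t\|^2+\varepsilon}\le\kappa\,\frac{\|k_t\|^2}{\|y_t\|^2}.$$

So each of the $2^{t-n-1}$ inputs that end in $n+1$ zeros has $\|k_t\|^2\le P\kappa^n$. Choose $n=O(\log m)$ with $4m\sqrt{P\kappa^n}\le\sqrt\varepsilon$. If $2^{t-n-1}>1+2m\sqrt{P/\varepsilon}$, two of these inputs have values of $\tau_t$ within $\sqrt\varepsilon/(2m)$. Lemma 4 completes the proof. ∎

## 5. The Effects of Supralinear Activation

From now on we consider the matrix network with
$$f(h)=[\bar h]^p,\qquad[u]^p=\operatorname{sign}(u)|u|^p,\qquad\bar h=\max(-L,\min(h,L)).$$
Thus $F=L^p$. For $p=1$ this is the hard $\tanh$, to which Theorem 3 applies. We take $p>1$.

### 5.1. Condensed Networks

Let $u_t,v_t$ be the leading singular functions of $K_t$. We separate the leading term of the field:

$$h_t=\lambda\,\alpha\beta+R. \tag{9}$$

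For $t=0$ we take $(\lambda,\alpha,\beta)=(s_0,a,b)$. For $t\ge1$ we take $\lambda=g_{t-1}\sigma_1(K_{t-1})$, $\alpha=\hat u_{t-1}$ and $\beta=\hat v_{t-1}$. By (4) and (7), $R$ is of product type and independent of $(\alpha,\beta)$. We write $\xi=\alpha\beta$ and $\rho=\|R\|$.

Let $d$ be the distance from $x_t$ to the set of products $u(A)v(B)$, so that $d^2=\|x_t\|^2-\sigma_1(K_t)^2$. The values of $\lambda$ and $\rho$ at the next step are

$$\lambda_+^2=g_t^2\big(\|x_t\|^2-d^2\big),\qquad\rho_+^2=g_t^2d^2+s_{t+1}^2+\varepsilon. \tag{10}$$

Let $\mathcal G$ be the closed linear span of $a,\alpha_1,\alpha_2,\dots$. For a unit vector $\alpha^\perp\in\mathcal G$ orthogonal to $\alpha$, introduce polar coordinates $\alpha=r\sin\varphi$ and $\alpha^\perp=r\cos\varphi$. The coherent part of $R$ is bilinear, so

$$h_t=\lambda\beta\,r\sin\varphi+\beta^\perp r\cos\varphi+R_0,\qquad\|\beta^\perp\|^2+\|R_0\|^2=\rho^2, \tag{11}$$

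where $\beta^\perp=\mathbb E[R\alpha^\perp\mid B]$, and $(\beta,\beta^\perp,R_0)$ is independent of $(r,\varphi)$.

Expand $u_t$ in a Fourier series in $\varphi$. The coefficients depend on $r$ and on the Gaussian coordinates orthogonal to the plane of $\alpha$ and $\alpha^\perp$. Let $w_n$ be the squared norm of the $\sin n\varphi$ term.

**Definition 2** (Condensed Network). The network is *condensed* if there is $c_0>0$ such that the following hold for every input and every $t\ge0$.

- (C1) $\|h_t\|\le2$ and $\sigma_1(K_t)^2-\sigma_2(K_t)^2\ge c_0$.
- (C2) $|\langle u_t,\alpha\rangle|\ge c_0$ and $\langle v_t,\beta\rangle\ne0$.
- (C3) $w_3\ge c_0$ for every choice of $\alpha^\perp$.

**Theorem 4** (Capacity of Condensed Networks). *For a condensed network there is $c>0$ such that*
$$\|K_t^s-K_t^{s'}\|\ge c\qquad\text{for all }t\text{ and all }s\ne s'\text{ in }\{0,\eta\}^t. \tag{12}$$
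*Consequently $\mathcal C(m)=\Theta(m)$.*

*Proof.* We mark the quantities belonging to $s'$ by primes. Let $\vartheta_t\in[0,\pi/2]$ be the angle between the lines spanned by $u_t$ and $u'_t$. We repeatedly use the identity

$$\sigma_1u_t=\mathbb E[x_tv_t\mid A],\qquad\sigma_1=\sigma_1(K_t)\ge\sqrt{c_0}. \tag{13}$$

*Step 1: parity.* Reflect $\alpha$ to $-\alpha$, fixing the Gaussian coordinates orthogonal to it, and do the same for $\beta$. Together these reflections fix $h_t$, and hence $K_t$. Since $\sigma_1$ is simple, each of $u_t,v_t$ is even or odd under its reflection. By (C2) both are odd. In particular $u_t$ has only sine terms, and $\sum_{n\ge1}w_n=1$.

*Step 2: a differing symbol creates an angle.* Suppose $s_t=\eta$ and $s_t'=0$. Then $h'_t$ does not involve $a$, so $\mathbb E[u_t'^2\mid a]=1$.

On the other hand, $h_t=h^0+\eta ab$, where $h^0$ is independent of $(a,b)$ and $\|h^0\|\le2$. We have $x_t=F\operatorname{sign}(ab)$ unless $\eta|ab|\le|h^0|+L$. The conditional probability of this exception given $a$ tends to 0 as $|a|\to\infty$, uniformly in the input and in $t$. Also $\mathbb E[v_t\operatorname{sign}b]=0$, because $v_t$ is odd in $\beta$ and $\beta$ is orthogonal to $b$.

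By (13), there is therefore a constant $a_0$ with $\mathbb E[u_t^2\mid a]\le1/4$ whenever $|a|\ge a_0$. Hence
$$\|u_t\pm u'_t\|^2\ge\tfrac14\,\mathbb P(|a|\ge a_0),$$
and so $\vartheta_t\ge\vartheta_*$ for a constant $\vartheta_*>0$.

*Step 3: the angle persists.* Let $\vartheta=\vartheta_{t-1}>0$, with arbitrary symbols at time $t$. The map $u\mapsto\hat u$ is an isometry. So we can choose $\alpha^\perp$ such that $\pm\alpha'=r\sin(\varphi-\vartheta)$.

By Step 1, $u'_t$ is odd in $\varphi-\vartheta$. It is thus orthogonal to the part of $u_t$ that is even in $\varphi-\vartheta$. The even part of $\sin n\varphi$ is $\sin n\vartheta\,\cos n(\varphi-\vartheta)$. Therefore

$$\sin^2\vartheta_t\ge\sum_{n\ge1}w_n\sin^2n\vartheta. \tag{14}$$

By (11), $\|\partial_\varphi h_t\|\le\|h_t\|\le2$. Then (13) gives
$$\sum_nn^2w_n=\|\partial_\varphi u_t\|^2\le C_0:=4(\operatorname{Lip}f)^2/c_0 .$$
So the indices $n>\pi/(2\vartheta)$ have total weight at most $C_0\vartheta^2$. For the other indices, $\sin n\vartheta\ge\sin\vartheta$. If $\vartheta\le\pi/6$, then also $\sin3\vartheta\ge2\sin\vartheta$, and (14) with (C3) gives
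$$\sin^2\vartheta_t\ge(1+3c_0-C_0\vartheta^2)\sin^2\vartheta .$$

Hence there is a constant $\vartheta_{**}>0$ below which the angle cannot decrease. If instead $\vartheta\ge\vartheta_{**}$, then $\sin\vartheta_t\ge c_0\sin\vartheta_{**}$, because $w_1\ge\langle u_t,\alpha\rangle^2\ge c_0^2$. From the first differing symbol onwards, we therefore have
$$\sin\vartheta_t\ge\min(\sin\vartheta_*,\,c_0\sin\vartheta_{**}).$$

*Step 4: from angle to distance.* View $K=K_t$ and $K'=K'_t$ as operators, and assume $\sigma_1\ge\sigma_1'$. Project the identity $\sigma_1^2u_t=KK^*u_t$ onto the orthogonal complement of $u_t'$. This gives
$$\sigma_1^2\sin\vartheta_t\le\sigma_2'^2\sin\vartheta_t+\|KK^*-K'K'^*\|_{\mathrm{op}}.$$
By (C1), $c_0\sin\vartheta_t\le2F\|K-K'\|$. This proves (12).

*Step 5: decoding.* Let $M^s$ be the expectation of $X(t)$ under input $s$, given the weights. The decoder outputs the input whose $M^s$ is nearest to the observation on the $m$ sites.

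Let $s$ be the true input. Each of $\langle X(t),M^{s'}\rangle_N$ and $\langle M^{s'},M^{s'}\rangle_N$ is a conditional expectation of the overlap of two distinct runs. Overlaps are bounded, so by Theorem 1 and Lemma 3 these quantities converge in $L^1$ to $\langle K^s_t,K_t^{s'}\rangle$ and $\|K_t^{s'}\|^2$. This includes the case $s'=s$.

For $s'\ne s$, it follows that the average over all sites of
$$D_{ij}=\big(X_{ij}(t)-M_{ij}^{s'}\big)^2-\big(X_{ij}(t)-M_{ij}^{s}\big)^2$$
converges in probability to $\|K_t^s-K_t^{s'}\|^2\ge c^2$. Since $|D_{ij}|\le4F^2$, Hoeffding's inequality for the random sites and a union bound give
$$\limsup_{N\to\infty}\mathbb P(\text{error})\le2^t\exp\!\Big(-\frac{mc^4}{32F^4}\Big).$$
This is at most $1/4$ for all $t\le mc^4/(32F^4\ln2)-2$. Together with Lemma 1, this completes the proof. ∎

**Remark 2** (Fisher Memory Curve). Let one symbol $s_k$ vary over $[0,\eta]$. Let $\mathcal I_{ij}$ be the Fisher information about it in the single neuron $X_{ij}(t)$, given the weights. The Cramér–Rao inequality gives $|\partial M_{ij}/\partial s_k|^2\le F^2\mathcal I_{ij}$. By (12), the average of $\mathcal I_{ij}$ over neurons and over $s_k\in[0,\eta]$ is asymptotically at least $c^2/(F\eta)^2$. This single-neuron Fisher memory curve does not decay with the lag $t-k$.

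It remains to show that condensed networks exist. Let $u_*$ and $v_*$ be $[\alpha]^p$ and $[\beta]^p$, scaled to unit norm. The useful property of a power law is that $[\lambda\xi]^p$ is a multiple of $u_*v_*$. Suppose that

$$\|x_t-\mu\,u_*v_*\|\le\theta\mu,\qquad\mu>0,\quad\theta<1/2. \tag{15}$$

The same bound then holds with $K_t$ in place of $x_t$. Using (13), we obtain

$$d\le\theta\|x_t\|,\qquad\sigma_1\ge(1-\theta)\mu,\qquad\sigma_2\le\theta\mu,\qquad\sin\angle(u_t,u_*),\ \sin\angle(v_t,v_*)\le\frac\theta{1-\theta}. \tag{16}$$

### 5.2. Capacity under Gain Control

**Theorem 5** (Capacity under Gain Control). *For every $p>1$ there are $\varepsilon_0>0$ and $L_0$ with the following property. If $L\ge L_0$, $s_0=1$ and $\varepsilon+\eta^2\le\varepsilon_0$, then the matrix network with gain control is condensed, and $\mathcal C(m)=\Theta(m)$. For $p=3$ one can take $\varepsilon_0=1/20$.*

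*Proof.* Under gain control, $1\le\|h_t\|^2\le1+\varepsilon_0$. By (5), $\|f(h_t)-[h_t]^p\|\to0$ uniformly as $L\to\infty$. We show that $\nu=\rho/\lambda$ stays below a small constant $\nu_0$. This also keeps $\lambda\ge1/2$.

Put $\tilde R=R/\lambda$. By the mean value theorem, independence and (5),
$$\big\|[\xi+\tilde R]^p-[\xi]^p\big\|\le p\,\big\|\tilde R\,(|\xi|+|\tilde R|)^{p-1}\big\|=(1+o(1))\,p\,\nu\,\big\||\xi|^{p-1}\big\|$$
uniformly as $\nu\to0$. Moreover,
$$\frac{p\,\||\xi|^{p-1}\|}{\||\xi|^p\|}=\frac{p\,\mathbb E|\alpha|^{2p-2}}{\mathbb E|\alpha|^{2p}}=\frac p{2p-1}<1 .$$

Fix $\chi$ strictly between $p/(2p-1)$ and 1. For small $\nu_0$ and large $L$, the bound $\nu\le\nu_0$ implies (15) with $\mu=\|[\lambda\xi]^p\|$ and $\theta=\chi\nu_0$. By (10) and (16),

$$\nu_+^2\le\frac{\theta^2+\varepsilon_0}{1-\theta^2}. \tag{17}$$

This is at most $\nu_0^2$ if first $\nu_0$ and then $\varepsilon_0$ are small enough. Initially $\nu^2=\varepsilon\le\nu_0^2$. So (15) holds at all times, and (16) gives (C1).

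We have $\langle u_*,\alpha\rangle>0$. The $\sin3\varphi$ term of $u_*$ has a norm that does not depend on $\alpha^\perp$. It is non-zero, because
$$\int_0^{2\pi}[\sin\varphi]^p\sin3\varphi\,d\varphi=\frac{1-p}{p+3}\int_0^{2\pi}|\sin\varphi|^{p+1}d\varphi .$$
By (16) and the triangle inequality for angles, (C2) and (C3) hold once $\theta/(1-\theta)$ is smaller than both $\langle u_*,\alpha\rangle$ and this norm. This is so for small $\nu_0$.

For $p=3$ we take $\nu_0^2=1/10$. Since $\mathbb E\xi^4=9$ and $\mathbb E\xi^6=225$, (5) gives
$$\mathbb Eh_t^6\le\lambda^6(225+135\nu^2+135\nu^4+225\nu^6),\qquad\mu:=\langle h_t^3,u_*v_*\rangle=\lambda^3(15+1.8\nu^2).$$
Hence $\|h_t^3-\mu u_*v_*\|^2/\mu^2\le9.65/225<0.043$. So (15) holds with $\theta^2=0.043$ for large $L$. With $\varepsilon_0=1/20$, the right side of (17) is below $1/10$. Finally, $\theta/(1-\theta)<0.27$, while $\langle u_*,\alpha\rangle=3/\sqrt{15}$ and the $\sin3\varphi$ term of $u_*$ has norm $1/\sqrt{10}$. Theorem 4 completes the proof. ∎

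### 5.3. Capacity under Fixed Gain

Without gain control, a power law makes the amplitude of the state unstable. We now show that saturation can stabilize the amplitude without destroying the rank-one structure.

**Theorem 6** (Capacity under Fixed Gain). *There is $p_0>1$ such that, for each $p\in(1,p_0)$, there are $L$, $s_0$, $\varepsilon_0>0$ and a non-empty open interval of fixed gains with the following property. If $\varepsilon+\eta^2\le\varepsilon_0$, then the matrix network is condensed, and $\mathcal C(m)=\Theta(m)$.*

*Proof.* We parametrize $p$ by a large $L$, and set
$$p=1+\delta,\qquad\delta=\sqrt L\,e^{-L},\qquad\varepsilon_0=\delta/L,\qquad g^2=1+(G-2D)\delta,$$
where $D=\mathbb E[\xi^2\log|\xi|]$. We will choose constants $G$ and $z_1<z_2$ so that the region

$$\|h\|^2=1+2z/L,\qquad z_1\le z\le z_2,\qquad\rho^2\le1/L \tag{18}$$

is invariant. Here $h=h_t$, and $z$ is a real parameter. All error terms below are uniform on this region as $L\to\infty$.

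*Step 1: the effect of saturation.* The product $\xi$ has density $K_0(|u|)/\pi$, where $K_0$ is the modified Bessel function. So $\mathbb P(|\xi|>u)\asymp u^{-1/2}e^{-u}$ for $u\ge1$. For large $L$ it follows that
$$\mathbb P(|h|>u)\asymp u^{-1/2}e^{-u/\lambda}\qquad(u\ge L),$$
with absolute constants. The lower bound uses the symmetry of $R$. For the upper bound, split at $|R|=u/2$ and use $\mathbb Ee^{4|R|}\le3$, which follows from (5).

On (18) we have $|L/\lambda-(L-z)|\le1$. Integrating the tail gives absolute constants $0<c_1\le c_2$ with

$$c_1\delta e^z\le\mathbb E(h^2-L^2)_+\le c_2\delta e^z,\qquad\|h-\bar h\|^2\le c_2\delta e^z/L. \tag{19}$$

Choose $z_2$ by $c_2e^{z_2}=1/4$, and then $z_1$ with $c_2e^{z_1}<c_1e^{z_2}$. Let $G$ range over a non-degenerate closed subinterval of $(c_2e^{z_1},c_1e^{z_2})$. In particular $G<1/4$.

Let $\ell(u)=u\log|u|$. Taylor's theorem in $\delta$ gives $|[u]^p-u-\delta\ell(u)|\le C\delta^2(1+|u|^3)$. Also $\|\ell(h)-\ell(\bar h)\|\le C\,\mathbb P(|h|>L)^{1/4}=O(\delta^{1/4})$. So, in $L^2$,

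$$x_t=\bar h+\delta\,\ell(h)+O(\delta^{5/4}),\qquad[\lambda\xi]^p=\lambda\xi+\delta\,\ell(\lambda\xi)+O(\delta^2). \tag{20}$$

Note that $\delta^{5/4}=o(\delta/L)$.

*Step 2: the amplitude.* Since $\mathbb E[\bar h\,\ell(h)]\to D$, equations (10) and (20) give
$$\|h_{t+1}\|^2=\|h\|^2+G\delta-\mathbb E(h^2-L^2)_++o(\delta).$$
Thus $z$ changes by $O(L\delta)=o(1)$ in one step. By (19) and the choice of $G$, it increases in a fixed neighbourhood of $z_1$ and decreases in a fixed neighbourhood of $z_2$. Hence $z$ stays in $[z_1,z_2]$.

*Step 3: the remainder.* By (20),
$$x_t-[\lambda\xi]^p=R-(h-\bar h)+\delta\big(\ell(h)-\ell(\lambda\xi)\big)+O(\delta^{5/4}).$$
We bound the three cross terms in the square. First, $\mathbb E[R(h-\bar h)]\ge0$, because $u\mapsto u-\bar u$ is non-decreasing and $R$ is centred and independent of $\xi$. Second, the cross term between $h-\bar h$ and the $\delta$ term is $O(\delta^{3/2})$ by (19). Third, $\ell'(u)=1+\log|u|$ gives
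$$\mathbb E\big[R\big(\ell(h)-\ell(\lambda\xi)\big)\big]\le\mathbb E\big[R^2\big(1+\log(\lambda|\xi|+|R|)\big)\big]\le\rho^2\big(1+\mathbb E\log|\xi|+o(1)\big).$$
The last step uses independence, $\mathbb ER^4\le9\rho^4$ and $\|\log(\lambda+|R|/|\xi|)\|\to0$.

Gaussian integration by parts gives $\mathbb E[\alpha^2\log|\alpha|]=1+\mathbb E\log|\alpha|$. Since $\xi$ has two Gaussian factors, $D=2+\mathbb E\log|\xi|$. Therefore
$$d^2\le\big\|x_t-[\lambda\xi]^p\big\|^2\le\rho^2\big(1+2(D-1)\delta\big)+\frac{\delta}{4L}+o(\delta/L).$$
By (10),
$$L\rho_+^2\le1+\delta\big(G-2+\tfrac14+1+o(1)\big)\le1 .$$

So (18) is invariant for large $L$. It holds at $t=0$ if $s_0=(1+(z_1+z_2)/L)^{1/2}$.

*Step 4: condensation.* Step 3 gives (15) with $\mu\to1$ and $\theta=O(L^{-1/2})$. Moreover $\|u_*-\alpha\|$ and $\|v_*-\beta\|$ tend to 0. By (16), conditions (C1) and (C2) hold, and $|\mathbb E[v_t\operatorname{sign}\beta]|\to\sqrt{2/\pi}$.

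For (C3), condition on a value $r\ge L^2$ in (11). Then $x_t=F\operatorname{sign}(\beta\sin\varphi)$ unless
$$\lambda|\beta\sin\varphi|\le|\beta^\perp|+|R_0|+1/L.$$
This exception has probability $o(1)$. By (13), $\sigma_1u_t/F$ is therefore within $o(1)$, in conditional $L^2$, of the square wave
$$\operatorname{sign}(\sin\varphi)\;\mathbb E[v_t\operatorname{sign}\beta].$$
A square wave has a non-zero $\sin3\varphi$ term, and $\sigma_1\le F$. Hence $w_3\ge c_3\,\mathbb P(r\ge L^2)$ for an absolute constant $c_3>0$. This bound does not depend on the input, on $t$ or on $\alpha^\perp$. Theorem 4 completes the proof. ∎

## 6. Discussion and Future Work

We have shown that matrix representation can change the memory of a random non-linear network from logarithmic to linear in the number of observed neurons. No training, designed connectivity or external memory is involved. Two ingredients act together. The bilinear map keeps low-rank signals non-Gaussian, and a supralinear activation uses their heavier tails to separate them from the noise. Theorems 2 and 3 show that the effect disappears if the connectivity is unstructured or the activation is concave.

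The results have limitations. We let $N\to\infty$ before $m$ and $t$, as in the mean-field studies [10, 11], and we do not determine how large $N$ must be for a given $t$. In particular, we make no claim about readouts from all $N^2$ neurons. The constants in the lower bounds are very small, especially in Theorem 6, where the interval of gains is also narrow. Our decoder searches over all inputs, and we report no simulations.

A quantitative form of Theorem 1 would give the memory time of a finite network. Allowing the adjoint of $\mathcal L$ in programs would be a first step towards a theory of training. For tensor states of order three or more, the combinatorics of Appendix A carries over. The approximation step needs a new idea there, because products of three Gaussians have no exponential moments.

## Appendix A. Proof of Lemma 2

We treat the matrix network first. Take independent copies $A_i,B_j,\Omega_{ij}$, and write $x[i,j]=x(A_i,B_j,\Omega_{ij})$.

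*A Wick formula.* Let $E$ be a finite set. For $e\in E$, let $x_e\in\mathcal H$ and let $(i_e,j_e)$ be a site. Then

$$\mathbb E\prod_{e\in E}(Tx_e)[i_e,j_e]=\sum_{\pi,\pi'}\mathbb E\prod_{e\in E}x_e[\pi(e),\pi'(e)]. \tag{21}$$

Here $\pi$ ranges over pairings of $E$ in which partners have equal $i_e$, and $\pi'$ over pairings in which partners have equal $j_e$. On the right, the pairs $\pi(e)$ and $\pi'(e)$ containing $e$ serve as row and column indices.

Both sides are multilinear and continuous in the $x_e$. On the left this follows from (5) and Hölder's inequality. On the right, the union of $\pi$ and $\pi'$ splits into cycles. A cycle of length two gives an inner product in $\mathcal H$, and a longer one gives a trace of a product of Hilbert–Schmidt kernels. So it is enough to check (21) on basis vectors.

A factor $\chi_n$ on the right integrates to zero unless it has the same partner in $\pi$ and $\pi'$, and that partner is also $\chi_n$. The factors $\phi_k\psi_l$ must be matched by $\pi$ with equal $k$, and by $\pi'$ with equal $l$. Each surviving term equals 1. These terms are exactly the Gaussian pairings of the $\gamma_n$, $\alpha_k$ and $\beta_l$ on the left. This proves (21).

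*Expansion in forests.* Consider a monomial in the entries of $I,Y^1,\dots,Y^n$ at the sites $(1,1)$ and $(2,2)$. Unfolding (2) writes it as a finite linear combination, with coefficients independent of $N$, of sums
$$\Sigma=\sum_{i,j}\ \prod_vq_v\big(I_{i(v)j(v)}\big)\prod_{v\text{ not a root}}U_{i(v)\,i(v^-)}\,V_{j(v)\,j(v^-)} .$$
Here $v$ ranges over a forest with two roots, $v^-$ is the parent of $v$, and each $q_v$ is a monomial. The maps $i,j$ take values in $\{1,\dots,N\}$ and send the two roots to 1 and 2.

Group the terms by the partitions $\pi,\pi'$ of the vertices into level sets of $i$ and of $j$. By independence, the expectation of each group is a product of three factors. The first is a bounded expectation over the labels. The second is the number of maps $i$ inducing $\pi$, multiplied by $\mathbb E\prod U$. The third is the same quantity for $\pi'$ and $V$.

Let $e$ be the number of non-root vertices. We have $\mathbb E\prod U=O(N^{-e/2})$. This expectation vanishes unless every ordered pair $(\pi(v),\pi(v^-))$ that occurs does so at least twice. In that case there are at most $e/2$ distinct ordered pairs. Each block without a root is the first member of at least one of them. So there are at most $e/2$ such blocks, and the second factor tends to 0 unless there are exactly $e/2$.

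Equality means that the roots are singletons, all other blocks have two vertices, and paired vertices have their parents in a common block. Call such a partition *admissible*. Its factor tends to 1. By induction on depth, paired vertices have equal depth. The same analysis applies to $\pi'$, so

$$\mathbb E\Sigma\longrightarrow\sum_{\pi,\pi'\text{ admissible}}\mathbb E\prod_vq_v\big(\iota[\pi(v),\pi'(v)]\big). \tag{22}$$

In the limit program, the same forest stands for the product of the functions $x_v$ of its two roots, evaluated at $[1,1]$ and $[2,2]$, where
$$x_v=q_v(\iota)\prod_{v'\text{ a child of }v}Tx_{v'} .$$
The range of $T$ is independent of the labels. We may therefore factor out the label expectation and apply (21) to the children of the roots, then to their children, and so on. This generates each pair of admissible partitions once, and gives the right side of (22).

For the vector network there is a single partition, by sites, and the count above holds with $N^2$ in place of $N$. All but a fraction $O(1/N)$ of the assignments put distinct blocks in distinct rows and distinct columns. We obtain (22) restricted to $\pi=\pi'$. The ordinary Wick formula for the vector operator $T$ is (21) with the same restriction, so the moments agree again.

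*Conclusion.* In both networks, the joint moments at $(1,1)$ and $(2,2)$ converge to those of two independent copies of $(\iota,y^1,\dots,y^n)$. By (5), this law has an exponential moment and is determined by its moments. So we have convergence in law, with all moments bounded.

The model is invariant under permutations of the rows and of the columns. Only a fraction $O(1/N)$ of all pairs of sites share a row or a column. Hence the mean of the left side of (6) tends to the right side, and its variance tends to 0. This proves Lemma 2. ∎

## References

[1] A. Renanse, A. Sharma, R. Chandra, Memory capacity of recurrent neural networks with matrix representation, arXiv:2104.07454.

[2] J. Gao, Y. Guo, Z. Wang, Matrix neural networks, arXiv:1601.03805.

[3] K. Do, T. Tran, S. Venkatesh, Learning deep matrix representations, arXiv:1703.01454.

[4] T. Hayase, R. Karakida, Understanding MLP-Mixer as a wide and sparse MLP, ICML, 2024.

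[5] S. Ganguli, D. Huh, H. Sompolinsky, Memory traces in dynamical systems, Proc. Natl. Acad. Sci. USA 105 (2008) 18970–18975.

[6] T. Toyoizumi, Nearly extensive sequential memory lifetime achieved by coupled nonlinear neurons, Neural Comput. 24 (2012) 2678–2699.

[7] H. Sompolinsky, A. Crisanti, H. J. Sommers, Chaos in random neural networks, Phys. Rev. Lett. 61 (1988) 259–262.

[8] L. Molgedey, J. Schuchhardt, H. G. Schuster, Suppressing chaos in neural networks by noise, Phys. Rev. Lett. 69 (1992) 3717–3719.

[9] G. Yang, Tensor programs I: Wide feedforward or recurrent neural networks of any architecture are Gaussian processes, NeurIPS, 2019.

[10] T. Toyoizumi, L. F. Abbott, Beyond the edge of chaos: Amplification and temporal integration by recurrent networks in the chaotic regime, Phys. Rev. E 84 (2011) 051908.

[11] J. Schuecker, S. Goedeke, M. Helias, Optimal sequence memory in driven random networks, Phys. Rev. X 8 (2018) 041029.

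[12] S. S. Schoenholz, J. Gilmer, S. Ganguli, J. Sohl-Dickstein, Deep information propagation, ICLR, 2017.

[13] A. Daniely, R. Frostig, Y. Singer, Toward deeper understanding of neural networks: The power of initialization and a dual view on expressivity, NeurIPS, 2016.

[14] M. Bayati, M. Lelarge, A. Montanari, Universality in polytope phase transitions and message passing algorithms, Ann. Appl. Probab. 25 (2015) 753–822.

[15] R. Dudeja, Y. M. Lu, S. Sen, Universality of approximate message passing with semi-random matrices, arXiv:2204.04281.

[16] D. Doshi, T. He, A. Gromov, Critical initialization of wide and deep neural networks through partial Jacobians: General theory and applications, arXiv:2111.12143.

[17] D. J. Aldous, Representations for partially exchangeable arrays of random variables, J. Multivariate Anal. 11 (1981) 581–598.

[18] Y. Q. Yin, Z. D. Bai, P. R. Krishnaiah, On the limit of the largest eigenvalue of the large dimensional sample covariance matrix, Probab. Theory Related Fields 78 (1988) 509–521.
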